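# Decentralized Federated Learning via Unaligned MIMO Over-the-Air Computation: Antenna Requirements and Consensus Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air computation lets all devices in decentralized federated learning (DFL) exchange their models in one full-duplex transmission. Existing multi-antenna designs try to align every link with its mixing weight, which takes a number of antennas proportional to the number of neighbors. This paper shows that alignment is unnecessary. On every connected topology with $M$ devices and Rayleigh fading, $O(\epsilon^{-4}\log^2M)$ antennas per device recover a $1-\epsilon$ fraction of the error-free spectral gap of any standard degree-based mixing matrix. Interference then causes no error floor in training. For large fully connected networks, a constant number of antennas suffices. With $N_T$ transmit and $N_R$ receive antennas, the optimal contraction factor is $(2+o(1))/(\sqrt{N_T}+\sqrt{N_R})$ as the arrays grow. No other large topology improves on this by more than a constant factor.

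## I. Introduction

In DFL, devices alternate between local gradient steps and averaging with their neighbors. The averaging is described by a mixing matrix, whose spectral gap governs the speed of consensus [8]. Over-the-air computation can perform it through the superposition of radio signals. The difficulty is that one transmitted signal reaches many receivers through different random channels.

Several works address this difficulty. The schemes in [2], [3] schedule conflicting receivers in different slots. Non-coherent schemes [5], [6] produce the desired weights on average over independent fades and use diminishing step sizes. A ratio-consensus scheme [7] converges asymptotically with weights dictated by the channel. Lin, Gong and Huang [4] aggregate in one step on a fully connected network, using at least $M-1$ transmit antennas. Zhai, Yuan and Wang [1] extend one-step aggregation to general topologies and jointly optimize the beamformers and the mixing matrix. Their experiments indicate a trade-off: dense topologies mix quickly but need many antennas, while sparse ones need few antennas but mix slowly.

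These works leave open how many antennas fast consensus requires. The designs in [1], [4] measure error link by link. We show that this error cannot be small when the degree far exceeds the array size. Consensus, however, depends only on the sums and the spectrum of the realized matrix, and these can be controlled with far fewer antennas. The contributions are as follows.

- We construct beamformers that retain a $1-\epsilon$ fraction of the error-free gap on **every** topology with polylogarithmically many antennas (Proposition 1). The requirement does not depend on the degrees or on the gap. The guarantee holds for a single channel realization.
- We show that training with these beamformers obeys the error-free convergence bound, apart from receiver noise (Proposition 2).
- We determine the optimal contraction factor of large fully connected networks, including its leading constant (Proposition 3).
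- We prove a converse of the same order for all topologies and all fading laws with independent uniform link phases (Proposition 4).

The first result draws on spectral sparsification [9], [10]. In particular, electrical rebalancing within clusters of small resistance diameter, and its variance bound, come from Jambulapati et al. [11]. Sparsification chooses edge weights freely. Here links cannot be switched off individually, and each device controls only a few random combinations of its link gains.

Section II gives the models, and Section III the design. Section IV analyzes consensus and training. Section V establishes the limits, and Section VI concludes.

*Notations:* $C,c>0$ are absolute constants that may change between occurrences. We write $\mathbf e_i$ for a coordinate vector, $J=\mathbf 1\mathbf 1^T/M$ and $P=I-J$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\dagger$ denotes the pseudoinverse. A *standard Gaussian* array has i.i.d. $\mathcal{CN}(0,1)$ entries. All Gaussian vectors are centered and circularly symmetric.

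## II. Learning and Communication Models

### A. Decentralized Federated Learning

The $M\ge2$ devices minimize $F=\frac1M\sum_iF_i$ over $\mathbb R^D$. With error-free links, device $i$ computes a stochastic gradient $\mathbf g_i^t$ at its model $\mathbf x_i^t$ and sets
$$\mathbf x_i^{t+1}=\sum_jw_{ij}\mathbf x_j^t-\lambda\mathbf g_i^t .$$
As in [1], consensus is measured by $\delta(W)=\|W-J\|^2$. We call $1-\delta(W)$ the gap.

### B. MIMO Full-Duplex Channel

Let $\Lambda_{ij}=\Lambda_{ji}\ge0$ be the average link gains, with $\Lambda_{ii}=0$. The positive gains form a connected graph with edge set $\mathcal E$. Put $d_i=\sum_j\Lambda_{ij}$, and let $\varrho$ be the ratio of the largest to the smallest positive gain. An unweighted topology has $\varrho=1$.

The channel from $j$ to $i$ is $H_{ij}=\sqrt{\Lambda_{ij}}\,G_{ij}$. The matrices $G_{ij}\in\mathbb C^{N_R\times N_T}$ are standard Gaussian and independent over ordered pairs. Put $N=\min(N_T,N_R)$. As in [1], global channel knowledge is available and self-interference is cancelled.

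Each model is packed into $D/2$ complex symbols. All devices transmit at once with beamformers $u_j$ and receive with beamformers $f_i$. After adding a multiple of its own model, device $i$ holds $\sum_ja_{ij}\mathbf x_j$ plus noise, where
$$a_{ij}=f_i^HH_{ij}u_j\quad(i\ne j),\qquad a_{ii}\in\mathbb C\text{ is arbitrary}. \tag{1}$$
We call such a matrix $A$ *realizable*.

For a positive vector $m$, put $D_m=\operatorname{diag}(m)$ and $\bar m=\frac1M\sum_im_i$. Call $A$ *$m$-balanced* if $A\mathbf 1=\mathbf 1$ and $m^TA=m^T$, and define
$$\delta_m(A)=\max_{y\ne0,\ m^Ty=0}\frac{\|D_m^{1/2}Ay\|^2}{\|D_m^{1/2}y\|^2}.$$
For $m=\mathbf 1$ this equals $\delta(A)$. If $\delta_m(A)<1$ and device $i$ first multiplies its value by $\bar m/m_i$, then iterating $A$ gives the exact unweighted average at a geometric rate. Such rescaling is standard; see, e.g., [6].

**Assumption 1** (Reference matrix). $W$ is nonnegative, symmetric and doubly stochastic, $\delta(W)<1$, and
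$$w_{ij}\le\sigma_{ij}^2\triangleq\Lambda_{ij}/\sqrt{d_id_j}\qquad(i\ne j).$$

This covers Metropolis weights, maximum-degree weights and their lazy versions on every graph.

## III. Proposed Spectral Beamforming Framework

The design strengthens fragile links, assigns the resulting imbalances to devices that can correct them, and then computes the beamformers. Fix $0<\eta\le1/12$.

### A. Reweighting the Links

For $e=\{i,j\}$, let $b_e=\mathbf e_i-\mathbf e_j$ in a fixed orientation. Edge weights $h$ have Laplacian $L_h=\sum_eh_eb_eb_e^T$.

We say that $h\ge0$ has *load at most $\ell$* if it splits into nonnegative parts $h_{\{i,j\}}=h_{i\to j}+h_{j\to i}$ with $\sum_jh_{i\to j}\le\ell$ for all $i$. Load is monotone and subadditive. We use two examples.

- The weights $\sigma_e^2$ have load at most $1/2$, since $\sigma_{ij}^2\le\Lambda_{ij}/(2d_i)+\Lambda_{ij}/(2d_j)$.
- For positive $h$ on a connected graph, the *leverages* $h_eb_e^TL_h^\dagger b_e$ have load at most $1$. By Kirchhoff's theorem they are the edge probabilities of a random spanning tree. Charge each tree edge to its endpoint farther from a fixed root.

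**Lemma 1.** There are weights $z_e>0$ with the following properties. Put $\hat w=w+z$, $L=L_{\hat w}$, $R_e=b_e^TL^\dagger b_e$ and $m_i=1+\sum_jz_{ij}$.

(a) $z_e=\eta\sigma_e^2+\eta^2\sigma_e^2R_e$.

(b) $z$ has load at most $2\eta$, and $(\hat w_e/\sigma_e)^2$ has load at most $2$.

(c) Every nonzero eigenvalue $x$ of $S=D_m^{-1/2}LD_m^{-1/2}$ satisfies $x(2-x)\ge(1-\delta(W))/(1+4\eta)$.

*Proof:* See Appendix A. ∎

The fixed point in (a) is an analogue of Lewis weights [12].

### B. Restoring Balance

An *arc vector* $\gamma$ has a complex entry $\gamma_{ij}$ for each ordered pair of neighbors. Row $i$ belongs to receiver $i$, and column $\gamma_{\cdot j}$ to transmitter $j$. Define
$$\vec L(\gamma)=\sum_{(i,j)}\sigma_{ij}\gamma_{ij}\,\mathbf e_i(\mathbf e_i-\mathbf e_j)^T,\qquad \|\gamma\|_L=\|L^{\dagger/2}\vec L(\gamma)L^{\dagger/2}\|.$$
Always $\vec L(\gamma)\mathbf 1=0$. We call $\gamma$ a *circulation* if also $\mathbf 1^T\vec L(\gamma)=0$.

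**Lemma 2.** There is a linear map $\mathcal R$, independent of the fading, such that $\nu+\mathcal R\nu$ is a circulation for every arc vector $\nu$. For standard Gaussian $\nu$,
$$\mathbb E\|(\mathcal R\nu)_{\cdot j}\|^2\le Q\triangleq\lceil C\log(\varrho M)\rceil\quad\text{for all }j, \tag{2}$$
$$\Pr(\|\nu+\mathcal R\nu\|_L>t)\le2M\exp(-c\eta^2t^2/\log M). \tag{3}$$

*Proof:* See Appendix B. ∎

### C. Computing the Beamformers

Let $\Gamma$ be standard Gaussian with $n$ columns, and let $q\ne0$ be a fixed target. To *steer* towards $q$, compute
$$g=\Gamma^Hq/\|q\|,\qquad v=\|q\|\,g/\|g\|^2.$$
Steering *fails* if $\|g\|^2<n/2$. For $q=0$, it succeeds with $v=0$.

**Lemma 3.** Steering fails with probability at most $e^{-n/8}$. On success, $\|v\|^2\le2\|q\|^2/n$. Given $g$, the error $\Gamma v-q$ is Gaussian with covariance at most $\|v\|^2I$.

*Proof:* The first claim is the Chernoff bound for a sum of $n$ unit exponentials, and the second is immediate. If $\Pi$ projects onto $q^\perp$, then $\Gamma v-q=\Pi\Gamma v$, and $\Pi\Gamma$ is independent of $g$. ∎

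We use $N$ antennas on each side and first design unscaled beamformers with gains $\gamma_{ij}=\tilde f_i^HG_{ij}\tilde u_j$. The desired gains are $s_{ij}=\hat w_{ij}/\sigma_{ij}$, for which $\vec L(s)=L$.

Split $h_e=s_e^2$ as in Lemma 1(b), and put
$$s^R_{ij}=h_{i\to j}/s_{ij},\qquad s^T_{ij}=h_{j\to i}/s_{ij}.$$
Then $s=s^R+s^T$. The rows of $s^R$ and the columns of $s^T$ have norm at most $\sqrt2$.

**Algorithm 1** (Spectral beamforming).

1. *Receivers.* Every transmitter puts coefficient $1$ on its first antenna. Receiver $i$ steers its first $N-1$ conjugated coefficients towards row $i$ of $s^R$. It sets the last coefficient so that $\|\tilde f_i\|=\rho_0\triangleq\sqrt{8/N}$. Write the resulting gains as $s^R+\nu^0$. Abort if any steering fails.

2. *Transmitters.* Form $K=\lfloor(N-1)/n_0\rfloor$ groups of $n_0=1250Q$ further transmit antennas, and put $h_0=20/K$. A *run* starts from a backlog $r^0$, which is an arc vector. At step $k=1,\dots,K$, transmitter $j$ shrinks $r^{k-1}_{\cdot j}$ to norm $\min(h_0,\|r^{k-1}_{\cdot j}\|)$ and steers group $k$ towards it. On failure, the group stays silent and its target is reset to zero. If $q^k$ collects the targets and $q^k+\nu^k$ the added gains, set
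$$r^k=r^{k-1}-q^k+\mathcal R\nu^k. \tag{4}$$
Perform the *main run* from $r^0=s^T+\mathcal R\nu^0$. Call its antenna coefficients $v$ and its final backlog $r$.

3. *Exact balance.* For each arc $a$, perform a run on the same antennas from the unit vector at $a$, obtaining $v^{[a]}$ and $r^{[a]}$. Solve $\theta-\sum_a\theta_ar^{[a]}=r$. Use the coefficients $v+\sum_a\theta_av^{[a]}$.

4. *Scaling.* Put $\mu=(1-\eta)/(1+3\eta)$, $u_j=d_j^{-1/4}\tilde u_j$ and $f_i=\mu m_i^{-1}d_i^{-1/4}\tilde f_i$. Choose the self-weights so that
$$A=I-\mu D_m^{-1}\vec L(\gamma). \tag{5}$$

The runs are computations on the known channels. The models are transmitted only once.

## IV. Consensus and Convergence Analysis

### A. Consensus on Arbitrary Topologies

**Proposition 1.** Let Assumption 1 hold, let $0<\epsilon<1$, and suppose that
$$N\ge C\epsilon^{-4}\log^2(\varrho M).$$
Take $\eta=\epsilon/12$. The vector $m$ does not depend on the fading, and satisfies $m_i\ge1$ and $\bar m\le1+\epsilon$. With probability at least $1-\exp(-c\epsilon^4N/\log(\varrho M))$, Algorithm 1 gives a realizable, exactly $m$-balanced matrix with
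$$1-\delta_m(A)\ge(1-\epsilon)\bigl(1-\delta(W)\bigr). \tag{6}$$
Its beamformers satisfy $\|u_j\|\le Cd_j^{-1/4}$ and $\|f_i\|\le Cd_i^{-1/4}/(m_i\sqrt N)$.

*Proof:* See Appendix C. ∎

**Remark 1.** The loss in (6) is multiplicative, so the result also covers poorly connected networks, such as large cliques joined by single links. It uses no averaging over time and therefore applies to static channels.

### B. Convergence of Training

With receiver noise, the update is
$$\mathbf x_i^{t+1}=\sum_ja^t_{ij}\mathbf x_j^t+\frac{\bar m}{m_i}\bigl(\mathbf n_i^t-\lambda\mathbf g_i^t\bigr),\qquad \mathbf x_i^0=\mathbf x^0. \tag{7}$$

**Assumption 2** (Smoothness and variance). Each $\nabla F_i$ is $\omega$-Lipschitz, $F\ge F^\star$, and $\frac1M\sum_i\|\nabla F_i-\nabla F\|^2\le\beta^2$ everywhere. Given the past, the gradient errors and the $\mathbf n_i^t$ are independent and centered. Their second moments are at most $\alpha^2$ and $\varsigma^2$, respectively.

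**Proposition 2.** Let Assumption 2 hold, with $m_i\ge1$ and $\bar m\le2$. Fix $m$-balanced matrices $A^t$ with $1-\delta_m(A^t)\ge p>0$. Put $\bar{\mathbf x}^t=\sum_im_i\mathbf x_i^t/(M\bar m)$ and $\tilde\alpha^2=\alpha^2+\varsigma^2/\lambda^2$. If $\lambda\le p/(12\omega)$, then
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar{\mathbf x}^t)\|^2\le\frac{4(F(\mathbf x^0)-F^\star)}{\lambda T}+\frac{2\omega\lambda\tilde\alpha^2}{M}+\frac{32\omega^2\lambda^2\tilde\alpha^2}{p}+\frac{128\omega^2\lambda^2\beta^2}{p^2}.$$

*Proof:* See Appendix D. ∎

**Remark 2.** Proposition 1 and a union bound over rounds give $p=(1-\epsilon)(1-\delta(W))$ under any temporal correlation of the fading. For $\varsigma=0$ we recover the error-free bound of [8] up to constants, with no misalignment term.

Suppose that $\mathbb E\|\mathbf x_j^t\|^2\le B^2$, the average power limit is $P_0$, and the antenna noise variance is $\sigma_n^2$. Multiplying all $u_j$ by a common factor and dividing all $f_i$ by it leaves $A$ unchanged. The beamformer bounds then give
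$$\varsigma^2\le \frac{CB^2\sigma_n^2}{P_0N\min_id_i}.$$

## V. Fundamental Limits

### A. Fully Connected Networks

Let $\Lambda_{ij}=1$ for all $i\ne j$, and put $\kappa=\sqrt{N_T}+\sqrt{N_R}$. Let $\delta_M^\star$ be the infimum of $\delta(A)$ over all realizable $\mathbf 1$-balanced matrices.

**Proposition 3.** Fix $N_T$, $N_R$ and $\epsilon>0$. The following hold with probability tending to one as $M\to\infty$.

(a) $\sqrt{\delta_M^\star}\ge2/(\kappa+2)-\epsilon$.

(b) $\sqrt{\delta_M^\star}\le(2+\epsilon)/\kappa$, provided that $N$ exceeds a constant depending only on $\epsilon$.

*Proof:* See Appendix E. ∎

Thus, with $N$ antennas on each side, one transmission can divide the squared disagreement by about $N$, and no more, however large the network is.

### B. Arbitrary Topologies

Put $N_\Sigma=N_T+N_R$, and let $\bar d=2|\mathcal E|/M$ be the average degree.

**Proposition 4.** Let $H_{ij}=\xi_{ij}\bar H_{ij}$, where the $\bar H_{ij}$ are arbitrary and the $\xi_{ij}$ are i.i.d. uniform phases independent of them. With probability at least $1-e^{-MN_\Sigma/10}$, every realizable $A$ satisfies
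$$\Bigl|\sum_{i\ne j}a_{ij}\Bigr|^2\le3MN_\Sigma\sum_{i\ne j}|a_{ij}|^2. \tag{8}$$
On this event, every realizable $m$-balanced $A$ with all $m_i\ge1$ satisfies
$$\sqrt{\delta_m(A)}\ge\frac{1/\bar m-1/M-\sqrt{3N_\Sigma/M}}{2+\sqrt{3N_\Sigma}}. \tag{9}$$
Moreover, if a prescribed matrix that is nonzero on all links is realizable with positive probability, then $\bar d<N_\Sigma$.

*Proof:* See Appendix F. ∎

**Remark 3.** If all links have target weight $w$, then (8) gives
$$\sum_{(i,j)}|a_{ij}-w|^2\ge2|\mathcal E|w^2\,(1-3N_\Sigma/\bar d),$$
where the sum is over arcs. For $\bar d\gg N_\Sigma$, no beamformer has appreciably less linkwise error than silence. The error criteria of [1], [4] therefore cannot detect the performance in Propositions 1 and 3.

**Remark 4.** Exact alignment of equal weights on a $d$-regular graph requires $d<N_\Sigma$. The Alon–Boppana bound [18] says that the second adjacency eigenvalue is at least $2\sqrt{d-1}-o(1)$ as $M\to\infty$. Such designs therefore have $\delta(W)\ge4/(N_\Sigma+1)-o(1)$. For $N_T=N_R=N$ this is about $2/N$, whereas the unaligned dense network attains about $1/N$.

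## VI. Conclusions

Dense topologies do not require large arrays. Polylogarithmically many antennas recover almost all of the degree-based error-free gap on every network. A fixed array already gives fast consensus on fully connected networks, and the optimal contraction factor over large topologies has order $(N_T+N_R)^{-1/2}$.

The constants in Proposition 1 are large, and we do not know whether $\log^2M$ is necessary. That proposition does not cover optimized matrices outside Assumption 1. The constructions use global channel knowledge, and receiver noise remains in the training bound.

## Appendix A: Proof of Lemma 1

Over $z'\ge0$, maximize
$$\log\det\bigl(L_{w+\eta\sigma^2+z'}+J\bigr)-\sum_e\frac{(z'_e)^2}{2\eta^2\sigma_e^2}.$$
The quadratic term ensures that a maximizer exists. The partial derivative is $R_e-z'_e/(\eta^2\sigma_e^2)$, which is positive at $z'_e=0$. Hence the maximizer is interior, and $z=\eta\sigma^2+z'$ satisfies (a).

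Let $\tau_e=\hat w_eR_e$ be the leverages. Since $(z'_e)^2=\eta^2\sigma_e^2z'_eR_e\le\eta^2\sigma_e^2\tau_e$,
$$z_e\le\eta\sigma_e^2+\tfrac\eta2(\sigma_e^2+\tau_e),\qquad(\hat w_e/\sigma_e)^2\le2(1+\eta)^2\sigma_e^2+2\eta^2\tau_e.$$
The two load bounds in Section III-A give (b).

For (c), put $\ell=2\eta$, $\delta=\delta(W)$ and $\vartheta=\sqrt{(\delta+2\ell)/(1+2\ell)}$. Then $\ell(1-\vartheta^2)=(\vartheta^2-\delta)/2$. For either sign,
$$|y_j|^2\le|y_i|^2/\vartheta+|y_i\pm y_j|^2/(1-\vartheta).$$
Apply this to each part $z_{i\to j}$ in $y^HD_my=\|y\|^2+\sum_ez_e(|y_i|^2+|y_j|^2)$. Since
$$(1-\vartheta)(1+\ell+\ell/\vartheta)=1-\frac{\vartheta^2+\delta}{2\vartheta}\le1-\sqrt\delta,$$
we obtain
$$(1-\vartheta)\,y^HD_my\le(1-\sqrt\delta)\|y\|^2+\sum_ez_e|y_i\pm y_j|^2 .$$
With the minus sign, the right side is at most $y^HLy$ for $y\perp\mathbf 1$. With the plus sign, it is at most $y^H(2D_m-L)y$ for all $y$. By the Courant–Fischer theorem, the nonzero eigenvalues of $S$ lie in $[1-\vartheta,1+\vartheta]$. Finally, $1-\vartheta^2=(1-\delta)/(1+4\eta)$.

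## Appendix B: Proof of Lemma 2

*1) Clustering.* Put $\hat R_e=1/\eta+R_e$, so that $\eta^2\sigma_e^2\hat R_e\le\hat w_e$. From $\hat w_eR_e\le1$ and $\sigma_e^2\ge1/(\varrho M)$ we get $1\le\eta\hat R_e\le2\sqrt{\varrho M}$. Divide the edges into $O(\log(\varrho M))$ classes, within each of which $\hat R_e$ varies by a factor of at most two.

Fix a class and a probability vector $\pi$ on the devices. Give device $i$ weight $\pi_i+1/M$, and grow balls as in [13]. Choose a center $o$ incident to a remaining edge of the class. Take the least $k\ge0$ for which its hop ball $B_{k+1}$ in the remaining graph weighs at most twice $B_k$. Then $k\le\log_2(2M)$. Make the remaining edges meeting $B_k$ a cluster, delete $B_k$, and repeat.

The clusters have hop radius at most $\log_2(4M)$. If device $i$ lies in $n_i$ of them, then $\sum_i\pi_in_i\le4$, because the deleted balls are disjoint. By the minimax theorem, some random partition into clusters of this radius has $\mathbb En_i\le4$ for every $i$. Take such a partition for each class.

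Effective resistance $R(\cdot,\cdot)$ in $L$ is a metric. Thus, for any vertex $i$ and edge $e$ of a cluster with center $o$,
$$\sigma_e^2R(i,o)\le2\log_2(4M)\,\sigma_e^2\hat R_e\le C\eta^{-2}\hat w_e\log M. \tag{10}$$

*2) The map.* Within a cluster, let $B$ have columns $\sigma_eb_e$, and let $\Pi$ project onto its row space. The numbers $\tau_e=\Pi_{ee}$ are leverages, so they split with load one. For $b_e=\mathbf e_i-\mathbf e_j$, put $\varphi_e=\nu_{ij}-\nu_{ji}$ and
$$(\mathcal R_0\nu)_{ij}=-\frac{\tau_{j\to i}}{\tau_e}(\Pi\varphi)_e,\qquad(\mathcal R_0\nu)_{ji}=\frac{\tau_{i\to j}}{\tau_e}(\Pi\varphi)_e .$$
Since $B(I-\Pi)=0$, the vector $\gamma=\nu+\mathcal R_0\nu$ is a circulation on each cluster. Also $\|\mathcal R_0\|\le\sqrt2$. Let $\mathcal R$ be the average of $\mathcal R_0$ over the partitions.

For standard Gaussian $\nu$, we have $\mathbb E|(\Pi\varphi)_e|^2=2\tau_e$. Each cluster containing $j$ therefore contributes at most $2\sum_i\tau_{j\to i}\le2$ to $\mathbb E\|(\mathcal R_0\nu)_{\cdot j}\|^2$. Jensen's inequality gives (2).

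*3) The spectral bound.* Let $o$ denote the center of each arc's cluster. Since $\gamma$ is a circulation on every cluster,
$$\vec L(\gamma)=\sum_{(i,j)}\sigma_{ij}\gamma_{ij}(\mathbf e_i-\mathbf e_o)(\mathbf e_i-\mathbf e_j)^T=\sum_{(i,j)}\sigma_{ij}\gamma_{ij}(\mathbf e_j-\mathbf e_i)(\mathbf e_j-\mathbf e_o)^T.$$
Put $Y=L^{\dagger/2}\vec L(\gamma)L^{\dagger/2}$. The covariance of $\gamma$ is at most $6I$. The first expression and (10) give
$$\mathbb E\|Yy\|^2\le6\sum_{(i,j)}\sigma_{ij}^2R(i,o)\,|(\mathbf e_i-\mathbf e_j)^TL^{\dagger/2}y|^2\le C\eta^{-2}\|y\|^2\log M.$$
The second expression gives the same bound for $Y^H$. Both bounds survive averaging over partitions, by Jensen's inequality.

An $M\times M$ Gaussian series with $\|\mathbb EY^HY\|,\|\mathbb EYY^H\|\le V$ satisfies $\Pr(\|Y\|>t)\le2Me^{-t^2/(2V)}$ [14]. This proves (3).

## Appendix C: Proof of Proposition 1

We use two Gaussian facts.

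**(G1)** If $\zeta$ is the norm of a Gaussian vector and $\mathbb E\zeta^2=V$, then $\mathbb E\zeta^{2k}\le k!V^k$. Indeed, $\zeta^2/V$ is a convex combination of unit exponentials. Power series then give $\Pr(\zeta>t)\le2e^{-t^2/(2V)}$, and $\|e^\zeta-1\|_{L^2}\le2\sqrt V$ when $V\le1/4$.

**(G2)** Suppose each $\nu^k$ is conditionally Gaussian along a filtration, with covariance $\Sigma_k\preceq V_kI$ for deterministic $V_k$. Then any seminorm of $\sum_k\nu^k$ has tail probability at most twice that of a $\mathcal{CN}(0,\sum_kV_kI)$ vector. To see this, take fresh standard Gaussians $y_k$. Both sums $\sum_k(\nu^k\pm(V_kI-\Sigma_k)^{1/2}y_k)$ have that Gaussian law, and their average is $\sum_k\nu^k$.

*1) Receivers.* Step 1 succeeds except with probability $Me^{-(N-1)/8}$. Given successful steering vectors, $\nu^0$ is Gaussian with covariance at most $\rho_0^2I$. By (2) and (G1), all columns of $\mathcal R\nu^0$ have norm at most $1/2$, except with probability $2Me^{-cN/Q}$. Every run then starts with columns of norm at most $2$.

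Condition on Step 1. At the other transmit antennas, the entries of $\tilde f_i^HG_{ij}/\rho_0$ are independent standard Gaussians. Lemma 3 applies to each group, with its output divided by $\rho_0$ to give the antenna coefficients.

*2) The backlog vanishes.* Consider step $k$ of one run. Put
$$t_j=\|r^{k-1}_{\cdot j}\|/h_0,\qquad\psi_j=e^{t_j}-1,\qquad\zeta_j=\|(\mathcal R\nu^k)_{\cdot j}\|/h_0.$$
Let $\iota_j$ indicate successful steering, and use primes for values after the step. By (4), $t_j'\le(t_j-\iota_j)_++\zeta_j$. Hence
$$\psi_j'\le e^{-\iota_j}\psi_je^{\zeta_j}+(e^{\zeta_j}-1). \tag{11}$$

Condition on the past and on this step's steering vectors $g$. The columns of $\nu^k$ are independent Gaussians, and column $l$ has covariance at most $2h_0^2\min(t_l,1)^2I/n_0$. Let $p_{jl}$ be the squared Frobenius norm of the block of $\mathcal R$ from column $l$ to column $j$. By (2), $\sum_lp_{jl}\le Q$. The conditional second moment $V_j$ of $\zeta_j$ thus satisfies
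$$V_j\le\frac2{n_0}\sum_lp_{jl}\min(t_l,1)^2\le\frac1{625},\qquad\mathbb EV_j\le\frac1{625}\max_l\mathbb E\psi_l^2 .$$
Given the past, the mean of $e^{-2\iota_j}$ is at most $e^{-2}+e^{-n_0/8}\le0.37^2$. Now (11) and (G1) give
$$\max_j\|\psi_j'\|_{L^2}\le(0.37\cdot1.08+0.08)\max_j\|\psi_j\|_{L^2}\le\tfrac12\max_j\|\psi_j\|_{L^2}.$$
Initially $\psi_j\le e^{K/10}$. The hypothesis on $N$ gives $K\ge20$, so $\mathbb E\|r^K_{\cdot j}\|\le e^{-K/2}$. Markov's inequality yields
$$\Pr(\|r^K\|_1>1/2)\le2M^{3/2}e^{-K/2}. \tag{12}$$

*3) The interference is spectrally small.* Summing (4) shows that a run adds the gains
$$r^0-r^K+(I+\mathcal R)X,\qquad X=\sum_{k=1}^K\nu^k. \tag{13}$$
Fact (G2) applies with total variance $2Kh_0^2/n_0\le C/N$. By (3),
$$\Pr\bigl(\|(I+\mathcal R)X\|_L>\eta/3\bigr)\le4M\exp(-c\eta^4N/\log M). \tag{14}$$
The same bound holds for $\nu^0$, over the randomness of Step 1. In each run, a transmitter's coefficients have squared norm at most $2Kh_0^2/(n_0\rho_0^2)\le C$.

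There are at most $M^2$ runs, and $K\ge cN/Q$. By the hypothesis on $N$, a union bound excludes all these failures with the stated probability. Independence between runs is not needed.

*4) Exact balance.* The matrix with columns $r^{[a]}$ has $\ell_1$ operator norm at most $1/2$, and $\|r\|_1\le1/2$. Step 3 therefore has a solution with $\|\theta\|_1\le1$. The gains are linear in the transmit coefficients, so (13) gives
$$\gamma=s+\gamma',\qquad\gamma'=(I+\mathcal R)\Bigl(\nu^0+X+\sum_a\theta_aX^{[a]}\Bigr).$$
Thus $\gamma'$ is a circulation with $\|\gamma'\|_L\le\eta$. It follows that (5) is $m$-balanced. Also $\|\tilde u_j\|\le C$, which gives the beamformer bounds. Lemma 1(b) gives $\bar m\le1+4\eta$.

*5) The gap.* Put $E=D_m^{-1/2}\vec L(\gamma')D_m^{-1/2}$. For all $y$ and $y'$,
$$|y'^HEy|\le\eta\|S^{1/2}y'\|\,\|S^{1/2}y\|.$$
Let $q=y^HSy$. Since $S\preceq2I$, we have $\|Sy\|\le\sqrt{2q}$ and $\|Ey\|\le\eta\sqrt{2q}$. Therefore
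$$\begin{aligned}\|(I-\mu(S+E))y\|^2&\le\|y\|^2-2\mu(1-\eta)q+\mu^2(\|Sy\|^2+6\eta q)\\&=\|y\|^2-\mu^2y^H(2S-S^2)y .\end{aligned}$$
Take $y\perp D_m^{1/2}\mathbf 1$ and apply Lemma 1(c). Since $\mu^2/(1+4\eta)\ge1-12\eta$, this proves (6).

## Appendix D: Proof of Proposition 2

The argument follows the standard analysis in [8]. Absorb $-\mathbf n_i^t/\lambda$ into the gradient error. Put
$$\Xi_t=\frac1M\sum_im_i\mathbb E\|\mathbf x_i^t-\bar{\mathbf x}^t\|^2,\qquad\Theta_t=\mathbb E\|\nabla F(\bar{\mathbf x}^t)\|^2.$$
By balance, $\bar{\mathbf x}^t$ moves by $-\lambda$ times the unweighted mean of the noisy gradients. Smoothness gives
$$\mathbb EF(\bar{\mathbf x}^{t+1})\le\mathbb EF(\bar{\mathbf x}^t)-\frac\lambda2\Theta_t+\frac{\lambda\omega^2}2\Xi_t+\frac{\omega\lambda^2\tilde\alpha^2}{2M}. \tag{15}$$
Centering is an orthogonal projection in the $m$-weighted norm. Moreover, $\frac1M\sum_i\mathbb E\|\nabla F_i(\mathbf x_i^t)\|^2\le2(\omega^2\Xi_t+\beta^2+\Theta_t)$. Young's inequality and $\bar m^2/m_i\le4$ give
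$$\Xi_{t+1}\le(1-p/2)\Xi_t+\frac{16\lambda^2}p(\omega^2\Xi_t+\beta^2+\Theta_t)+4\lambda^2\tilde\alpha^2.$$
The total coefficient of $\Xi_t$ is at most $1-p/4$. Since $\Xi_0=0$, the time averages satisfy
$$\bar\Xi\le64\lambda^2(\beta^2+\bar\Theta)/p^2+16\lambda^2\tilde\alpha^2/p.$$
Sum (15), substitute this bound, and use $64\omega^2\lambda^2/p^2\le1/2$.

## Appendix E: Proof of Proposition 3

Since self-weights are free, we may add independent fictitious blocks $G_{ii}$. Let $\mathbf G=(G_{ij})$. All estimates below hold with probability tending to one.

We use the standard fact that an $a\times b$ standard Gaussian matrix has norm at most $(1+o(1))(\sqrt a+\sqrt b)$. In particular, $\|\mathbf G\|\le(\kappa+o(1))\sqrt M$. The norm $\chi$ of a standard Gaussian $n$-vector has variance at most $1/2$ and mean at least $\sqrt{n-1}$.

### 1) Converse

Every realizable matrix has the form
$$A=\Delta+M^{-1/2}\mathbf F^H\mathbf G\mathbf U,$$
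where $\Delta$ is diagonal and $\mathbf F,\mathbf U$ are block diagonal with rescaled blocks $f_i,u_j$. Put $\phi^2=\frac1M\sum_i\|f_i\|^2$ and $\upsilon^2=\frac1M\sum_j\|u_j\|^2$.

Fix $\tau\in(0,1)$ and put $k=\lceil\tau M\rceil$. Let $\Psi(A)$ be the root mean square of the $k$ largest singular values. This is a norm, bounded by both $\|A\|$ and $\|A\|_F/\sqrt k$. Let $c_\tau^2$ be the mean of the top $\tau$-fraction of the Marchenko–Pastur law on $[0,4]$. Then $c_\tau\ge1$, and $c_\tau\to2$ as $\tau\to0$.

We claim that, uniformly over $\Delta,\mathbf F,\mathbf U$ with norms below any fixed constant,
$$\Psi(A)\ge c_\tau\phi\upsilon-o(1). \tag{16}$$

For fixed parameters, $\mathbf F^H\mathbf G\mathbf U$ has the law of $XZY$, where $X=\operatorname{diag}(\|f_i\|)$, $Y=\operatorname{diag}(\|u_j\|)$ and $Z$ is standard Gaussian. By symmetry and convexity, deleting $\Delta$ cannot increase $\mathbb E\Psi^2$.

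Next, $\Psi(XZY)^2$ is the mean of the top $k$ eigenvalues of $YZ^HX^2ZY$, so it is convex in $X^2$. Averaging over permutations replaces $X$ by $\phi I$ without increasing its expectation. Likewise we replace $Y$ by $\upsilon I$. The Marchenko–Pastur theorem now gives $\mathbb E\Psi(A)^2\ge c_\tau^2\phi^2\upsilon^2-o(1)$.

As a function of $Z$, $\Psi(A)$ is $O(1/M)$-Lipschitz. A fixed deviation from its mean therefore has probability $e^{-\Omega(M^2)}$. The parameters have a net of any fixed spectral-norm accuracy with $e^{O(M)}$ points. Together with the bound on $\|\mathbf G\|$, this proves (16).

Now let $A$ be $\mathbf 1$-balanced with $\rho=\|A-J\|\le1$. Then $\|A\|=1$ and $|a_{ii}|\le\rho+1/M$. Multiplying on either side by a diagonal contraction preserves the form of $A$. Whenever the resulting beamformers are bounded, the new $\Delta$ has norm at most $\rho+o(1)$, because $\max_i\|G_{ii}\|=o(\sqrt M)$.

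The product of the $k$th largest $\|f_i\|$ and the $k$th largest $\|u_j\|$ is at most $2/\tau$. Otherwise, after moving a scalar between $\mathbf F$ and $\mathbf U$, we could shrink $k$ beamformers on each side to norm $\sqrt{2/\tau}$ and the rest to zero. The resulting matrix would have norm at most one and $\phi\upsilon\ge2$, contradicting (16).

Set to zero the rows and columns of the $k$ largest receive and transmit beamformers, obtaining $A'$. Its parameters can be taken bounded. Since $\Psi(A')\le\rho+k^{-1/2}$, (16) gives $\phi'\upsilon'\le\rho/c_\tau+o(1)$. Hence
$$1-2\sqrt\tau-o(1)\le\frac{|\mathbf 1^TA'\mathbf 1|}M\le\rho+\kappa\phi'\upsilon'+o(1)\le\rho(1+\kappa/c_\tau)+o(1).$$
Taking $\tau$ small proves (a).

### 2) Achievability

We first show that a few spare antennas can correct the sums exactly. The last step of the proof is a Kashin-type representation; see [16].

**Lemma 4.** Fix $n\ge100$. Let $\Gamma_1,\dots,\Gamma_M\in\mathbb C^{M\times n}$ be independent standard Gaussians. Fix a diagonal $Y$ with $I\preceq Y\preceq2I$, and $b\perp\mathbf 1$ with $\|b\|\le9\sqrt M$. With probability tending to one, there are $v_j$ with $\|v_j\|\le C/\sqrt n$ such that $E=M^{-1/2}Y[\Gamma_1v_1,\dots,\Gamma_Mv_M]$ satisfies
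$$E\mathbf 1=b,\qquad\mathbf 1^TE=0,\qquad\|EP\|\le C/\sqrt n.$$

*Proof:* Restrict $v_j$ to the kernel of $\mathbf 1^TY\Gamma_j$. Then $\Gamma_j$ becomes a standard Gaussian map from $\mathbb C^{n-1}$ to $\mathcal H=(Y\mathbf 1)^\perp$. Put $b_0=Y^{-1}b\in\mathcal H$. We may assume $b\ne0$, and write $\hat b=b_0/\|b_0\|$. Set
$$\chi_j=\|\Gamma_j^H\hat b\|,\qquad t=\frac{\sqrt M\|b_0\|}{\sum_j\chi_j}\le\frac C{\sqrt n},\qquad v_j'=\frac{t\,\Gamma_j^H\hat b}{\chi_j}.$$
Then $[\Gamma_jv_j']_j=t(\hat b\chi^T+Z)$, where $Z$ has independent standard Gaussian columns in $\mathcal H\cap\hat b^\perp$. We have $\|Z\|\le3\sqrt M$ and $\|P\chi\|\le\sqrt M$. These coefficients contribute at most $Ct$ to $\|EP\|$. It remains to cancel $tZ\mathbf 1$, whose norm is at most $3tM$.

For a fixed unit $y\in\mathcal H$, Gaussian concentration gives $\sum_j\|\Gamma_j^Hy\|\ge M\sqrt n/2$, except with probability $e^{-Mn/16}$. Take a $1/8$-net with at most $17^{2M}$ points, and use $\|[\Gamma_1,\dots,\Gamma_M]\|\le2\sqrt{Mn}$. This gives
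$$\sum_j\|\Gamma_j^Hy\|\ge\tfrac14M\sqrt n\,\|y\|\qquad\text{for all }y\in\mathcal H.$$
By separation of convex sets, $\{\sum_j\Gamma_jv_j:\max_j\|v_j\|\le1\}$ contains the ball of radius $M\sqrt n/4$ in $\mathcal H$. Hence $\sum_j\Gamma_jv_j''=-tZ\mathbf 1$ has a solution with $\|v_j''\|\le12t/\sqrt n$. It contributes at most $Ct$ to $\|E\|$. Take $v_j=v_j'+v_j''$. ∎

Fix large integers $K$ and $n$, and reserve $n$ antennas on each side. On the others, perform a per-device version of Gaussian tridiagonalization [15]. For $k=1,\dots,K-1$:

- Transmitter $j$ averages row $k$ of $G_{ij}$, to the right of the diagonal, over $i$. It rotates its coordinates beyond $k$ so that this average is a positive multiple of coordinate $k+1$.
- Receiver $i$ does the same with column $k$ below the diagonal, averaged over $j$.

At each step, these averages are independent of the centered parts, the trailing blocks and the earlier averages. The rotations preserve the law of the first two and leave the third fixed. By induction, the $M\times M$ matrix of rotated $(k,l)$ entries, for $k,l\le K$, is
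$$\begin{cases}Z^{kk},&k=l,\\ PZ^{kl}+\mathbb 1_{\{l=k+1\}}M^{-1/2}\mathbf 1\chi_k^T,&k<l,\\ Z^{kl}P+\mathbb 1_{\{k=l+1\}}M^{-1/2}\chi'_l\mathbf 1^T,&k>l.\end{cases}$$
Here the $Z^{kl}$ are independent standard Gaussian matrices. The entries of $\chi_k$ and $\chi'_k$ are independent Gaussian norms in dimensions $N_T-n-k$ and $N_R-n-k$.

Give every beamformer coefficient $K^{-1/2}$ on each of its first $K$ coordinates. Let $B$ be the resulting gain matrix divided by $\sqrt M$. Then $PBP=M^{-1/2}PZP$ for a standard Gaussian $Z$, so $\|PBP\|\le2+o(1)$.

Each of the three Gaussian cases contributes at most $2+o(1)$ to $B$ in norm. The fluctuations of the $\chi$ terms contribute at most $2$. Thus $\|B-a_0J\|\le9$ for some
$$a_0\ge(1-1/K)\bigl(\sqrt{N_T-n-K}+\sqrt{N_R-n-K}\bigr).$$

Apply Lemma 4 to the spare transmit antennas, with $Y=I$ and $b=-PB\mathbf 1$. Then apply its transpose to the spare receive antennas, with $Y=\operatorname{diag}(\|u_j\|)$ and $b=-PB^T\mathbf 1$. Each application uses fresh channel entries, and $I\preceq Y\preceq2I$ for large $n$.

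The corrected matrix $B'$ has all row and column sums equal to $a_1=\mathbf 1^TB\mathbf 1/M$, where $|a_1|\ge a_0-9$. Hence $A=B'/a_1$ is realizable and $\mathbf 1$-balanced, with
$$\|A-J\|\le\frac{2+C/\sqrt n+o(1)}{a_0-9}.$$
Choose $K$ and $n$ large in terms of $\epsilon$, and then $N$ large. This proves (b).

## Appendix F: Proof of Proposition 4

Condition on $\bar H$. Let $\mathcal X\subseteq\mathbb C^{2|\mathcal E|}$ be the Zariski closure of the set of arc vectors $(f_i^H\bar H_{ij}u_j)$. This is the closure of a linear image of the $MN_R\times MN_T$ matrices of rank at most one. Those matrices form an irreducible cone of dimension $MN_\Sigma-1$ and degree $\binom{MN_\Sigma-2}{MN_T-1}$.

Linear images do not increase dimension or degree [19]. Thus $\mathcal X$ is an irreducible cone of dimension $k<MN_\Sigma$ and degree at most $2^{MN_\Sigma}$. We may assume $k\ge1$.

We use two classical facts about $2k$-dimensional volume on such a cone [20, Ch. III]. For $a\in\mathcal X$ and entire $g$,
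$$\operatorname{vol}(\mathcal X\cap B(0,r))=\deg\mathcal X\,\frac{\pi^kr^{2k}}{k!},\qquad\int_{\mathcal X\cap B(a,r)}|g|^2\ge|g(a)|^2\frac{\pi^kr^{2k}}{k!}.$$
Integrating over $r$ gives
$$\int_{\mathcal X}e^{-\|z\|^2/2}=(2\pi)^k\deg\mathcal X,\qquad\int_{\mathcal X}|g(z)|^2e^{-\|z-a\|^2}\ge\pi^k|g(a)|^2. \tag{17}$$

Put $\Omega=\sup_{z\in\mathcal X\setminus\{0\}}|\xi^Tz|^2/\|z\|^2$ and $\Phi(z)=\sqrt2\operatorname{Re}(\xi^Tz)-\|z\|^2$. Since $\mathcal X$ is a cone, $\sup_{\mathcal X}\Phi=\Omega/2$.

For each $a$, we can write $e^{\Phi(z)}=|g(z)|^2e^{-\|z-a\|^2}$, where $g$ is the exponential of a complex affine function. By (17), $e^{\Omega/2}\le\pi^{-k}\int_{\mathcal X}e^\Phi$.

A uniform phase $\xi_0$ satisfies $\mathbb Ee^{\operatorname{Re}(\xi_0x)}\le e^{|x|^2/4}$. Hence $\mathbb Ee^{\Phi(z)}\le e^{-\|z\|^2/2}$, and
$$\mathbb Ee^{\Omega/2}\le2^k\deg\mathcal X\le4^{MN_\Sigma}.$$
Markov's inequality gives $\Pr(\Omega>3MN_\Sigma)\le e^{-MN_\Sigma/10}$. This proves (8).

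For (9), the matrix $B=D_m^{1/2}AD_m^{-1/2}$ is also realizable. Write $B=vv^T+E$, where $v_i=\sqrt{m_i/(M\bar m)}$ and $\|E\|=\rho=\sqrt{\delta_m(A)}$. Then
$$\Bigl|\sum_{i\ne j}b_{ij}\Bigr|\ge M/\bar m-1-2M\rho,\qquad\|B\|_F\le1+\sqrt M\rho.$$
Substituting in (8) gives (9).

The last claim is a dimension count, as in interference alignment [17]. If $W$ is realizable with positive probability, then for some $\bar H$ the cone $\mathcal X$ contains a positive-measure subset of the torus $\{(\bar\xi_{ij}w_{ij})\}$. No nonzero polynomial vanishes on such a subset. Hence $\mathcal X=\mathbb C^{2|\mathcal E|}$, and $2|\mathcal E|=k<MN_\Sigma$.
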